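# Exact worst-case rates of optimized row projection methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the worst-case rate, in exact arithmetic, of the accelerated row projection algorithm ALG2 of Scolnik, Echebest, Guardarucci and Vacchino, and of its extensions that keep any number $p\le\infty$ of previous aggregate hyperplanes. We assume that the system is compatible and that some positive combination of the block projectors has condition number at most $\kappa>1$ on the row space, and we put $\sigma=(\kappa-1)/(\kappa+1)$.

The rate of ALG2 is $\sigma/\sqrt{2-\sigma^2}$. Its worst-case error is found for every number of iterations, and is approached by nonsingular systems of order four. For general $p$, the exact rate over systems of all sizes, with dependent rows allowed, is the solution of a trigonometric moment problem. As $\kappa\to\infty$, the speed-up over the method without memory tends to $2$ for $p=1$, to $9/4$ for $p=2$, and to $\pi/(\pi-2)$ for $p=\infty$. For every $p$ the worst-case number of iterations is of order $\kappa$, also on nonsingular systems.

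**Keywords:** projected aggregation methods, block Cimmino method, convergence rate, moment problem.

**AMS subject classification.** 65F10, 65Y20.

## 1 Introduction.

This paper concerns the speed of block projection methods for a compatible linear system $A^tx=b$, $A\in\mathbb R^{n\times m}$, with a given partition $A=[A_1,\dots,A_q]$.

The Projected Aggregation Methods (PAM) of Householder and Bauer [6] and García-Palomares [4] project the current iterate onto a hyperplane obtained by combining the equations. Scolnik, Echebest, Guardarucci and Vacchino [14] proposed two optimized versions. Their ALG1 chooses the weights of the $q$ block directions so as to minimize the new error. Their ALG2 does the same within the previous aggregate hyperplane. They proved that, after the first iteration, ALG2 reduces the error strictly more than ALG1 would from the same point, and that both converge [14, Theorems 2.2 and 2.4]. These theorems give no rate.

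Steps that minimize the error along earlier directions have since been studied for Kaczmarz-type methods by Rieger [12], Lorenz and Winkler [9], and Sun, Han and Xie [16]. Optimizing over several directions is also the idea of the multipreconditioned conjugate gradient method of Bridson and Greif [2], which stores all those directions and not only their aggregate. We know of no sharp rate for ALG2 or for its versions with a longer memory.

Three known results delimit what can be expected. Let $\kappa$ be the condition number of a positive combination of the block projectors, and let $\sigma=(\kappa-1)/(\kappa+1)$.

- With fixed weights, conjugate gradients need $O(\sqrt\kappa\log(1/\epsilon))$ iterations to reduce the error by a factor $\epsilon$ ([1], [13]).
- If an adversary changes the preconditioner at each step, Knyazev and Lashuk [8] showed that no amount of memory improves the steepest descent factor $\sigma$.
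- For the locally optimal eigenvalue iteration, Ovtchinnikov [10] obtained an asymptotic two-step upper bound that corresponds to the factor $\sigma/\sqrt{2-\sigma^2}$. Shen and Liang [15] give further local estimates for that iteration, also with several previous iterates.

Our first result replaces the inequality of [14, Theorem 2.2] by an identity, and gives the exact worst-case error of ALG2 after any number of iterations. The upper bound follows Ovtchinnikov's idea of relating two consecutive steps to one step without memory. The lower bound holds for ALG2 with its own first step, on nonsingular systems of order four.

Our second result concerns the method PAM($p$), which keeps the last $p$ aggregate hyperplanes. Consider compatible systems of all sizes, with dependent rows allowed. We prove that the worst relative error after $N$ iterations lies between $\rho_p^N$ and $C_p\rho_p^N$, where $C_p$ depends only on $p$ and $\rho_p$ is defined by a moment problem. Four cases are explicit.

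| $p$ | equation for $\rho=\rho_p$ | $\lim_{\sigma\to1}\log\rho/\log\sigma$ |
|---|---|---|
| $0$ (ALG1) | $\sigma=\rho$ | $1$ |
| $1$ (ALG2) | $\sigma=\rho\sqrt{2/(1+\rho^2)}$ | $2$ |
| $2$ | $\sigma=\rho\sqrt{8+\rho^2}/(2+\rho^2)$ | $9/4$ |
| $\infty$ | $\sigma=\pi\rho^2/\big(2(1+\rho^2)\arctan\rho\big)$ | $\pi/(\pi-2)$ |

Table 1. Worst-case rates.

Thus memory does improve the worst case, unlike in [8], but only by a bounded factor. We also show that order $\kappa$ iterations can be necessary on nonsingular systems, whatever the memory. Optimizing the weights at every step therefore loses the $\sqrt\kappa$ guarantee available with fixed weights.

Section 2 describes the algorithms and proves the upper bounds. Section 3 constructs the systems that give the lower bounds. Arithmetic is exact throughout.

## 2 The Algorithms: Orthogonality Relations and Error Bounds.

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $R(A)$ for the range of $A$, and $P_i$ for the orthogonal projector onto $R(A_i)$. Given $x^0$, let $x^*$ be the solution nearest to it, and put

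$$e_k=x^*-x^k,\qquad v_k=x^{k+1}-x^k=e_k-e_{k+1},\qquad \alpha_k=\|v_k\|^2 .$$

The direction from $x^k$ to its projection onto $\{x:A_i^tx=b_i\}$ is $d_i^k=P_ie_k$. All steps will lie in $R(A)$, so $e_k\in R(A)$ for every $k$.

For $0<\sigma<1$ we consider the following condition.

**(H$_\sigma$)** There are real numbers $\omega_i$ such that $M=\sum_{i=1}^q\omega_iP_i$ satisfies $\|z-Mz\|\le\sigma\|z\|$ for all $z\in R(A)$.

If a positive combination of the $P_i$ has condition number at most $\kappa$ on $R(A)$, with $\kappa>1$, then a multiple of it gives (H$_\sigma$) with $\sigma=(\kappa-1)/(\kappa+1)$. Hence every system satisfies (H$_\sigma$) for some $\sigma$. The algorithms use neither $\sigma$ nor the $\omega_i$.

**Algorithm PAM($p$)**, $p\in\{0,1,2,\dots,\infty\}$.

**Iterative Step.** Given $x^k$, compute $d_1^k,\dots,d_q^k$ in parallel and set

$$S_k=\operatorname{span}\{d_1^k,\dots,d_q^k\}+\operatorname{span}\{v_j:\max(0,k-p)\le j<k\}.$$

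Define $x^{k+1}$ as the point of $x^k+S_k$ nearest to $x^*$.

The step is characterized by the two conditions

$$v_k\in S_k,\qquad e_{k+1}\perp S_k. \tag{2.1}$$

**Lemma 2.1** *The errors of PAM($p$) satisfy*

*(i) $e_{k+1}^tP_ie_k=0$ for all $i$ and $k$;*

*(ii) $e_j^te_k=\|e_k\|^2$ whenever $0\le k-j\le p+1$;*

*(iii) $\|e_{k+1}\|\le\sigma\|e_k\|$, if (H$_\sigma$) holds.*

*Proof.* Part (i) is contained in (2.1). By (2.1) at step $k-1$, the error $e_k$ is orthogonal to each $v_l$ with $k-1-p\le l\le k-1$. Since $e_j-e_k=v_j+\dots+v_{k-1}$, we get (ii). Part (iii) holds because $Me_k\in S_k$. □

**Remark 1.** Let $Q$ be the projector onto the orthogonal complement of the stored steps. Then $Qe_k=e_k$, and so $(Qd_i^k)^te_k=\|d_i^k\|^2$. Therefore $v_k=\hat Dw$, where the columns of $\hat D$ are a maximal independent subset of $\{Qd_i^k\}$ and $\hat D^t\hat Dw$ is the vector of the corresponding $\|d_i^k\|^2$. The step is thus computable without $x^*$. For $p=0$ and $p=1$ these are the formulas of ALG1 and ALG2 in [14].

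We denote by $E_p(N,\sigma)$ the supremum of $\|e_N\|/\|e_0\|$ for PAM($p$). It is taken over all partitioned compatible systems satisfying (H$_\sigma$) and all starting points that are not solutions.

For example, $E_0(N,\sigma)=\sigma^N$. The bound in Lemma 2.1(iii) is attained by two unit rows in $\mathbb R^2$ with inner product $\sigma$, when $x^0$ satisfies exactly one of the two equations.

### 2.1 The gain of the accelerated algorithm.

Let $d^k$ be the step that ALG1 would take at $x^k$. It is the projection of $e_k$ onto $D_k=\operatorname{span}\{d_1^k,\dots,d_q^k\}$. Put $\alpha_k^*=\|d^k\|^2$. Theorem 2.2 of [14] states that $\alpha_k>\alpha_k^*$ for ALG2. The precise relation is the following.

**Lemma 2.2** *For ALG2, if $k\ge1$ and $e_k\ne0$, then*

$$\frac1{\alpha_k}+\frac1{\alpha_{k-1}}=\frac1{\alpha_k^*}. \tag{2.2}$$

*Proof.* Since $0\neq e_k\in R(A)$, we have $\alpha_k^*>0$. By Lemma 2.1(i), $e_{k-1}=e_k+v_{k-1}$ is orthogonal to $D_k$. Hence the projection of $v_{k-1}$ onto $D_k$ is $-d^k$. It follows that $S_k$ is the orthogonal sum of $D_k$ and the span of $z=v_{k-1}+d^k$.

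We have $\|z\|^2=\alpha_{k-1}-\alpha_k^*$ and $e_k^tz=\alpha_k^*$, so $z\neq0$. Projecting $e_k$ onto $S_k$ gives

$$\alpha_k=\alpha_k^*+\frac{(\alpha_k^*)^2}{\alpha_{k-1}-\alpha_k^*}=\frac{\alpha_k^*\,\alpha_{k-1}}{\alpha_{k-1}-\alpha_k^*},$$

which is (2.2). □

Put $\psi(s)=s/(1+s)$ and $\bar s=\sigma^2/(1-\sigma^2)$, so that $\psi(\bar s)=\sigma^2$. For $N\ge1$, with the convention $0^0=1$, define

$$R_N(\sigma)=\max_{0\le s\le\bar s}\Big(\psi(s)^{\lceil N/2\rceil}\,\psi(\bar s-s)^{\lfloor N/2\rfloor}\Big)^{1/2},\qquad \rho_1=\frac{\sigma}{\sqrt{2-\sigma^2}} .$$

The function $\log\psi$ is increasing and concave, and $\psi(\bar s/2)=\rho_1^2$. Hence $R_N=\rho_1^N$ for even $N$, and $\rho_1^N\le R_N\le\sigma\rho_1^{N-1}$ for odd $N$.

**Theorem 2.1** *Under (H$_\sigma$), the errors of ALG2 satisfy, for all $k,N\ge1$,*

$$\|e_{k+1}\|\le\frac{\sigma^2}{2-\sigma^2}\,\|e_{k-1}\|,\qquad \|e_N\|\le R_N(\sigma)\,\|e_0\| .$$

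*Proof.* We may assume that the errors involved are nonzero. Put $s_k=\|e_k\|^2/\alpha_{k-1}$. Since $\|e_{k-1}\|^2=\|e_k\|^2+\alpha_{k-1}$, we have $\|e_k\|^2=\psi(s_k)\|e_{k-1}\|^2$.

Because $Me_k\in D_k$, we have $\alpha_k^*\ge(1-\sigma^2)\|e_k\|^2$. Multiplying (2.2) by $\|e_k\|^2$ gives $1+s_{k+1}+s_k\le1/(1-\sigma^2)$, that is,

$$s_k+s_{k+1}\le\bar s. \tag{2.3}$$

The first inequality follows by concavity of $\log\psi$.

For $N=1$ the second inequality is Lemma 2.1(iii). For $N\ge2$, let $\xi_1$ and $\xi_2$ be the means of $s_k$ over the odd and the even indices $1\le k\le N$. We claim that $\xi_1+\xi_2\le\bar s$.

For even $N$, add (2.3) over disjoint pairs. For $N=2l+1$, deleting any odd index leaves $l$ disjoint consecutive pairs, whose terms add up to at most $l\bar s$. Averaging over the $l+1$ deletions gives $l\xi_1+l\xi_2\le l\bar s$, and the claim follows.

By Jensen's inequality,

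$$\prod_{k=1}^N\psi(s_k)\le\psi(\xi_1)^{\lceil N/2\rceil}\psi(\xi_2)^{\lfloor N/2\rfloor}\le R_N(\sigma)^2 .\qquad\square$$

### 2.2 Convergence rate for an arbitrary memory.

For $0<r<1$, let $\mathcal M_p(r)$ be the set of even probability measures $\mu$ on the circle $\mathbb R/2\pi\mathbb Z$ such that

$$\int\cos j\theta\,d\mu=r^j\qquad\text{for all integers } 1\le j\le p+1 .$$

This set is weakly compact. It contains the Poisson measure

$$d\nu_r=\frac{1-r^2}{1-2r\cos\theta+r^2}\,\frac{d\theta}{2\pi},$$

which is its only element when $p=\infty$. Define

$$m_p(r)=\max_{\mu\in\mathcal M_p(r)}\int|\cos\theta|\,d\mu,\qquad \rho_p=\rho_p(\sigma)=\sup\{r\in(0,1):r<\sigma m_p(r)\}. \tag{2.4}$$

Both quantities are nonincreasing in $p$.

**Lemma 2.3** *(i) Let $\mu\in\mathcal M_p(r)$ and $0<\lambda<1$. The convolution $\mu*\nu_\lambda$ belongs to $\mathcal M_p(\lambda r)$, has a positive density, and satisfies*

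$$\int|\cos\theta|\,d(\mu*\nu_\lambda)>\lambda\int|\cos\theta|\,d\mu .$$

*In particular, $r/m_p(r)$ is strictly increasing.*

*(ii) We have*

$$m_0=1,\qquad m_1=\sqrt{\frac{1+r^2}2},\qquad m_2=\frac{2+r^2}{\sqrt{8+r^2}},\qquad m_\infty=\frac2\pi\Big(r+\frac1r\Big)\arctan r .$$

*Proof.* (i) Fourier coefficients multiply under convolution, and $\nu_\lambda$ has a positive density. For every $\theta$, since the cosine changes sign,

$$\int|\cos(\theta+\varphi)|\,d\nu_\lambda(\varphi)>\Big|\int\cos(\theta+\varphi)\,d\nu_\lambda(\varphi)\Big|=\lambda|\cos\theta| .$$

Integrating against $\mu$ gives the inequality. Taking a maximizing $\mu$ gives $m_p(\lambda r)>\lambda m_p(r)$.

(ii) Put $t=\cos\theta$. The first three constraints prescribe the means of $t$, $t^2$, $t^3$ as $r$, $(1+r^2)/2$, $(3r+r^3)/4$.

For $p=0$, use the measure on $t=\pm1$ with mean $r$. For $p=1$, the Cauchy–Schwarz inequality gives the upper bound. It is attained by the measure on $t=\pm\sqrt{(1+r^2)/2}$ with mean $r$.

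For $p=2$, let $-a<0<c$ be the roots of $2t^2-rt-1$. Then $ac=1/2$, $c-a=r/2$, $1/2<a<c<1$ and $r<c$. The measure on $\{-a,c\}$ with mean $r$ has the required moments, because $2t^2=rt+1$ on its support. Consider the cubic

$$t+\frac{2(t-c)^2\,(2a^2-(c-a)t)}{(a+c)^3}=-t+\frac{2(t+a)^2\,(2c^2-(c-a)t)}{(a+c)^3}.$$

Since $2c^2>2a^2>1/2>c-a$, it is at least $|t|$ on $[-1,1]$, with equality at $-a$ and $c$. Its integral is the same for all measures in $\mathcal M_2(r)$, so the two-point measure is maximal. On its support $|t|=((c-a)t+2ac)/(a+c)$. Integrating, with $a+c=\frac12\sqrt{8+r^2}$, gives $m_2$.

For $p=\infty$, integrate the series

$$|\cos\theta|=\frac2\pi+\frac4\pi\sum_{l\ge1}\frac{(-1)^{l+1}}{4l^2-1}\cos2l\theta \tag{2.5}$$

against $\nu_r$, and use $2/(4l^2-1)=1/(2l-1)-1/(2l+1)$. □

For $p=0,1,2,\infty$, the function $r/m_p(r)$ increases continuously from $0$ to $1$. Hence $\rho_p$ is the unique root in $(0,1)$ of the equation in Table 1, and the two definitions of $\rho_1$ agree. Also $(1+r^2)\arctan r\ge r$, so for all $p$

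$$2/\pi\le m_p(r)\le1,\qquad 2\sigma/\pi\le\rho_p\le\sigma .$$

The next lemma is the usual duality for moment problems (see [7]).

**Lemma 2.4** *Let $p<\infty$ and $\sigma m_p(r)<r$. There is a cosine polynomial $h$ of degree at most $p+1$ with $h(\theta)\ge|\cos\theta|$ and $\int h\,d\nu_r=r/\sigma$.*

*Proof.* As $\mu$ ranges over the even probability measures, the integrals of $(\cos\theta,\dots,\cos(p+1)\theta,|\cos\theta|)$ fill a compact convex set. The point $(r,\dots,r^{p+1},r/\sigma)$ is outside it. Hence there are numbers $\lambda_j$ and $\lambda$ such that, for all such $\mu$,

$$\sum_{j=1}^{p+1}\lambda_j\Big(\int\cos j\theta\,d\mu-r^j\Big)+\lambda\Big(\int|\cos\theta|\,d\mu-\frac r\sigma\Big)<0 .$$

The choice $\mu=\nu_r$ shows that $\lambda>0$, so we may take $\lambda=1$. The measures supported on $\{\theta,-\theta\}$ then show that $h(\theta)=r/\sigma+\sum_j\lambda_j(r^j-\cos j\theta)$ exceeds $|\cos\theta|$. Its integral against $\nu_r$ is $r/\sigma$. □

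**Theorem 2.2** *Under (H$_\sigma$), the errors of PAM($p$) satisfy*

$$\|e_N\|\le C_p\,\rho_p^N\,\|e_0\|\qquad\text{for all }N\ge1,$$

*where $C_p=2(p+1)(\pi/2)^p$ for finite $p$, and $C_\infty=11$.*

*Proof.* It suffices to prove the bound with an arbitrary $r\in(\rho_p,1)$ in place of $\rho_p$. By Lemma 2.3(i) we have $\sigma m_p(r)<r$, and hence $\sigma/r<\pi/2$.

Take $h$ from Lemma 2.4 if $p<\infty$, and $h=|\cos\theta|$ if $p=\infty$. Its Fourier coefficients $h_j=h_{-j}$ are real, and they vanish for $|j|>p+1$. Since $h\ge|\cos\theta|$, they satisfy $h_0>0$ and $|h_j|\le h_0$.

Put $f_k=r^{-k}e_k$ and

$$F(\theta)=\sum_{k=0}^{N-1}f_k\exp(\mathrm ik\theta)+\tfrac12f_N\exp(\mathrm iN\theta).$$

The integral of $\cos\theta\,F^*MF$ over the circle is a combination of the numbers $e_{k+1}^tMe_k$, so it vanishes by Lemma 2.1(i). Also $|F^*(I-M)F|\le\sigma\|F\|^2$ by (H$_\sigma$). Therefore

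$$\int\cos\theta\,\|F\|^2d\theta=\int\cos\theta\,F^*(I-M)F\,d\theta\le\sigma\int h\,\|F\|^2d\theta .$$

In other words, $\int\phi\,\|F\|^2d\theta\ge0$ for $\phi=h-\sigma^{-1}\cos\theta$.

We expand this integral using the Fourier coefficients $\phi_j$. Only the products $f_{k-j}^tf_k$ with $0\le j\le p+1$ occur, and by Lemma 2.1(ii) they equal $r^j\|f_k\|^2$. Put

$$c_k=\sum_{|j|\le k}\phi_jr^{|j|}.$$

After division by $2\pi$, the coefficient of $\|f_k\|^2$ is $c_k$ for $k<N$. The coefficient of $\|f_N\|^2$ is $\phi_0/4+\sum_{j=1}^N\phi_jr^j=c_N/2-h_0/4$. Thus

$$\Big(\frac{h_0}4-\frac{c_N}2\Big)\|f_N\|^2\le\sum_{k=0}^{N-1}c_k\|f_k\|^2 . \tag{2.6}$$

*Finite $p$.* Lemma 2.1(iii) gives $\|f_k\|\le(\pi/2)^k\|e_0\|$, which settles the case $N\le p$. For $k\ge p+1$ we have $c_k=\int h\,d\nu_r-r/\sigma=0$. For $k\le p$ we have $c_k\le(2k+1)h_0$. So for $N\ge p+1$, (2.6) gives

$$\|f_N\|^2\le4(p+1)^2(\pi/2)^{2p}\|e_0\|^2 .$$

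*Infinite $p$.* Here $c_0=h_0$. For $k\ge1$ put $l=\lfloor k/2\rfloor+1$. From (2.5) and $m_\infty(r)<r/\sigma$ we obtain

$$c_k\le2h_0\sum_{j\ge l}\frac{(-1)^jr^{2j}}{4j^2-1}.$$

This series alternates and its terms decrease in modulus. Hence $c_k\le h_0\gamma_k$, where $\gamma_k=0$ for odd $l$ and $\gamma_k=2/(4l^2-1)$ for even $l$. These numbers satisfy

$$\gamma_k\le\frac2{15},\qquad\sum_{k\ge1}\gamma_k=\sum_{j\ge1}\frac4{16j^2-1}\le\frac4{15}\cdot\frac{\pi^2}6<\frac12 .$$

Since $1/4-1/15>1/6$, (2.6) yields $\|f_N\|^2\le6B_N$ for every $N\ge1$, where

$$B_N=\|f_0\|^2+\sum_{k=1}^{N-1}\gamma_k\|f_k\|^2 .$$

Then $B_{N+1}\le(1+6\gamma_N)B_N$, and so $\|f_N\|^2\le6\exp(3)\|e_0\|^2\le121\|e_0\|^2$. □

## 3 Sharpness of the bounds.

In each construction we take $b=0$, so that prescribing $e_0\in R(A)$ amounts to choosing $x^0=-e_0$. We write down a sequence of errors and check (2.1) step by step. If a block consists of a single row $a_i^t$, then $d_i^k$ is a multiple of $a_i$, and it is nonzero exactly when $a_i^te_k\ne0$.

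### 3.1 Nonsingular systems of order four.

Crowder and Wolfe [3] and Powell [11] showed that conjugate gradients can converge only linearly when the first direction is nonstandard. The sequence below is of that kind. The additional task is to make ALG2 enter it through its own first step.

**Lemma 3.1** *Let $\xi_1,\xi_2>0$ with $\xi_1+\xi_2<\bar s$. Put $r_k=\psi(\xi_1)^{1/2}$ for odd $k$ and $r_k=\psi(\xi_2)^{1/2}$ for even $k$. Assume that $\pi^{-1}\arccos(r_1r_2)$ is irrational.*

*Then there are a nonsingular system of order four, with one row per block and $\|I-\sum_iP_i\|\le\sigma$, and a starting point with $e_0\neq0$, for which ALG2 gives $\|e_k\|\ge r_1\cdots r_k\|e_0\|$ for all $k\ge1$.*

*Proof.* *The sequence.* Put $\gamma=\psi(\xi_1+\xi_2)^{1/2}<\sigma$ and $\theta_k=\arccos(r_k/\gamma)$. Then

$$\tan^2\theta_1=\frac{\xi_2}{\xi_1(1+\xi_1+\xi_2)},\qquad\tan^2\theta_2=\frac{\xi_1}{\xi_2(1+\xi_1+\xi_2)} .$$

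Hence $\tan\theta_1\tan\theta_2=1-\gamma^2$, which gives $\cos(\theta_1+\theta_2)=r_1r_2$.

Define isometries $J_k:\mathbb R^2\to\mathbb R^4$ by $J_ku=(u,0)$ for even $k$ and $J_ku=(\gamma u,\sqrt{1-\gamma^2}\,u)$ for odd $k$. Their ranges $\Pi_k$ depend only on the parity of $k$, and $\Pi_0\oplus\Pi_1=\mathbb R^4$. With $\varphi_k=\theta_1+\dots+\theta_k$, set

$$e_k=r_1\cdots r_k\,J_k(\cos\varphi_k,\sin\varphi_k),\qquad k\ge0 .$$

The vector $e_0$, of norm one, will be modified below.

The relations $\gamma\cos\theta_k=r_k$ and $\cos(\theta_1+\theta_2)=r_1r_2$ give $e_j^te_k=\|e_k\|^2$ for $0\le k-j\le2$. So $e_{k+1}$, $v_k$ and $v_{k-1}$ are mutually orthogonal for $k\ge1$. By the irrationality assumption, no two $e_k$ of the same parity are parallel.

For $k\ge1$ put $\beta_k=\alpha_k/\alpha_{k-1}$ and $z_k=v_k-\beta_kv_{k-1}\ne0$. This vector is orthogonal to $e_{k+1}$ and to $e_{k-1}=e_{k+1}+v_k+v_{k-1}$. Therefore

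$$z_k\in\Pi_{k+1}^\perp . \tag{3.1}$$

*The rows.* Let $a_3$ be a unit vector orthogonal to $e_0,e_1,e_2$. For odd $k\ge3$ we have $a_3^te_k\ne0$, since otherwise $a_3$ would be orthogonal to both planes. For $\delta>0$ define

$$\tilde v=\frac{v_0+\delta\|v_0\|a_3}{1+\delta^2},\qquad\tilde e_0=e_1+\tilde v,$$

$$a_4=z_1-\beta_1\delta\|v_0\|a_3=v_1-\beta_1(1+\delta^2)\tilde v .$$

Then $a_3,a_4$ form a basis of $\Pi_0^\perp$. The vector $\tilde v$ is orthogonal to $e_1$ and $e_2$, and $\|\tilde v\|^2=\alpha_0/(1+\delta^2)$. It follows that

$$\|\tilde e_0\|<1,\qquad a_3^t\tilde e_0\ne0,\qquad a_4^t\tilde e_0=\alpha_1-\beta_1\alpha_0=0,\qquad a_4^te_1=\alpha_1\ne0 .$$

The vectors $a_1,a_2$ will be an orthonormal basis of $\Pi_1^\perp$. As $\delta\to0$ we have $a_4\to z_1\perp a_3$. So $I-\sum_iP_i$ tends to $P_{\Pi_0}+P_{\Pi_1}-I$, where $P_\Pi$ is the projector onto $\Pi$. The eigenvalues of this limit are $\pm\gamma$.

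Fix $\delta$ so small that $\|I-\sum_iP_i\|\le\sigma$ and $\tilde e_0\notin\Pi_1$. In doing so, avoid the countably many values for which $a_4^te_k=0$ for some odd $k\ge3$. The norm bound makes $A$ nonsingular.

None of $\tilde e_0,e_2,e_4,\dots$ lies in $\Pi_1$. Avoiding countably many bases, we can choose $a_1,a_2$ so that neither is orthogonal to any of these vectors.

*The iteration.* Start ALG2 with the error $\tilde e_0$.

- For $k=0$, we have $S_0=\operatorname{span}\{a_1,a_2,a_3\}=e_1^\perp$. The step is $\tilde v$ and the new error is $e_1$.
- For $k=1$, we have $S_1=\operatorname{span}\{a_4,\tilde v\}$. This space contains $v_1$ and is orthogonal to $e_2$.
- For $k\ge2$, we have $S_k=\Pi_{k+1}^\perp+\operatorname{span}\{v_{k-1}\}$. This space contains $v_k$ by (3.1) and is orthogonal to $e_{k+1}$.

By (2.1) the errors are $\tilde e_0,e_1,e_2,\dots$, and $\|e_k\|=r_1\cdots r_k$ for $k\geq1$. □

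**Theorem 3.1** *For all $N\ge1$ and $0<\sigma<1$,*

$$E_1(N,\sigma)=R_N(\sigma).$$

*The supremum is unchanged if it is restricted to nonsingular systems of order four, with one row per block and all $\omega_i=1$. Moreover, for each $0<r<\rho_1$, one such system and one starting point give $\|e_k\|\ge r^k\|e_0\|>0$ for all $k$.*

*Proof.* The upper bound is Theorem 2.1. The pairs $(\xi_1,\xi_2)$ allowed in Lemma 3.1 are dense in the triangle $\xi_1,\xi_2\ge0$, $\xi_1+\xi_2\le\bar s$, which gives the lower bound. For the last assertion, take an allowed pair with $\xi_1=\xi_2$ close to $\bar s/2$. □

### 3.2 Systems with six blocks.

We now turn a measure in $\mathcal M_p(r)$ into a run of PAM($p$). We first construct symmetric matrices with the required orthogonality properties. We then dilate them to projectors in the classical way [5].

**Lemma 3.2** *Let $1\le p\le\infty$, $0<r<\rho_p(\sigma)$ and $N\ge1$. There are a compatible system with six blocks of full rank, satisfying (H$_\sigma$) with equal weights, and a starting point for which PAM($p$) gives $\|e_k\|=r^k$ for $0\le k\le N$.*

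*Proof.* Choose $r'\in(r,1)$ with $r'<\sigma m_p(r')$. Apply Lemma 2.3(i) to a maximizing measure for $r'$, with $\lambda=r/r'$. We obtain $\mu\in\mathcal M_p(r)$ with a positive density and with

$$\tau:=r\Big/\int|\cos\theta|\,d\mu<\sigma .$$

Let $V$ be the real span of the functions $e_k=r^k\exp(\mathrm ik\theta)$, $0\le k\le N$, with the inner product $\langle f,g\rangle=\operatorname{Re}\int f\bar g\,d\mu$. The $e_k$ are a basis of $V$, and

$$\langle e_j,e_k\rangle=r^{2k}\qquad\text{for }0\le k-j\le p+1 . \tag{3.2}$$

Define symmetric operators $C$ and $W$ on $V$ by

$$\langle f,Cg\rangle=\tau\operatorname{Re}\int\operatorname{sign}(\cos\theta)\,f\bar g\,d\mu,$$

$$\langle f,Wg\rangle=\operatorname{Re}\int(1+r^2-2r\cos\theta)\,f\bar g\,d\mu .$$

Define a third symmetric operator $W_0$ by $\langle e_j,W_0e_0\rangle=\langle e_j,v_0\rangle$ for all $j$, and $\langle e_j,W_0e_k\rangle=0$ for $j,k\ge1$. Then $\|C\|\le\tau$, and

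$$W_0e_0=v_0,\qquad We_k=v_k-r^2v_{k-1}\quad(1\le k<N). \tag{3.3}$$

Since $p\ge1$, we have $2\int\cos^2\theta\,d\mu=1+r^2$. Hence, for $0\le k<N$,

$$\langle e_{k+1},(I-C)e_k\rangle=r^{2k+1}\Big(r-\tau\int|\cos\theta|\,d\mu\Big)=0,$$

$$\langle e_{k+1},We_k\rangle=r^{2k+1}\big((1+r^2)r-r(1+r^2)\big)=0 .$$

Also $\langle e_{k+1},W_0e_k\rangle=0$, by definition for $k\ge1$ and by (3.2) for $k=0$.

Identify $V$ isometrically with $\mathbb R^{N+1}$, and put

$$Q_1=\tfrac12(I-C),\qquad Q_2=Q_1+\epsilon W,\qquad Q_3=Q_1+\epsilon W_0 .$$

Since $\tau<\sigma$, we can fix $\epsilon>0$ so that the three spectra lie in $[(1-\sigma)/2,(1+\sigma)/2]$. The six blocks are

$$A_{l,\pm}=\begin{bmatrix}Q_l^{1/2}\\ \pm(I-Q_l)^{1/2}\end{bmatrix},\qquad l=1,2,3 .$$

Each has orthonormal columns. Its projector $P_{l,\pm}=A_{l,\pm}A_{l,\pm}^t$ has $Q_l$ as its upper left block, and

$$P_{l,+}+P_{l,-}=2\operatorname{diag}(Q_l,\,I-Q_l). \tag{3.4}$$

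Thus one third of the sum of the six projectors has its spectrum in $[1-\sigma,1+\sigma]$. This proves (H$_\sigma$).

Consider the vectors $(e_k,0)$. For $k<N$ we have $\langle e_{k+1},Q_le_k\rangle=0$, so $(e_{k+1},0)$ is orthogonal to the six block directions at $(e_k,0)$. By (3.2) it is also orthogonal to the stored steps. By (3.4), the span of the block directions contains $(We_k,0)$ and $(W_0e_k,0)$. Hence $(v_k,0)\in S_k$ by (3.3), and (2.1) holds. □

**Remark 2.** These systems have dependent rows. The convention $m\le n$ of [14] can be met by adding unknowns that occur in no equation.

**Theorem 3.2** *For $0\le p\le\infty$, $0<\sigma<1$ and $N\ge1$,*

$$\rho_p^N\le E_p(N,\sigma)\le C_p\,\rho_p^N .$$

*The rates satisfy $\rho_0>\rho_1>\rho_2\ge\rho_3\ge\dots\ge\rho_\infty$. As $\sigma\to1$, the ratio $\log\rho_p/\log\sigma$ tends to $2$ for $p=1$, to $9/4$ for $p=2$, and to $\pi/(\pi-2)$ for $p=\infty$.*

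*Proof.* The upper bound is Theorem 2.2. The lower bound was noted in Section 2 for $p=0$. For $p\ge1$ it follows from Lemma 3.2 by letting $r\to\rho_p$.

The strict inequalities follow from $m_0>m_1>m_2$. The second of these holds because $(1+r^2)(8+r^2)-2(2+r^2)^2=r^2(1-r^2)>0$.

Finally, for $p=1,2,\infty$, Lemma 2.3(ii) shows that $r/m_p(r)$ extends smoothly to $r=1$ with value $1$. Its derivative there is $1/2$, $4/9$ and $1-2/\pi$, respectively. The limits are the reciprocals of these numbers. □

### 3.3 Nonsingular systems and arbitrary memory.

Dependent rows are not needed for slow convergence with a long memory. The next construction uses a nonsingular matrix, at the price of a constant that we have not optimized.

**Theorem 3.3** *Let $0<r<1$ and $N\ge1$. There are a nonsingular square system, with one row per block and*

$$\operatorname{cond}(AA^t)\le\frac{10^4}{1-r^2},$$

*and a starting point with the following property. All the methods PAM($p$), $1\le p\le\infty$, produce the same first $N$ iterates, and $\|e_k\|\ge\frac12r^k\|e_0\|>0$ for $k\le N$.*

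*Proof.* Choose $K\ge N$ with $r^{2(K+1-N)}\le3/4$, and put $c=\sqrt{1-r^2}$. Sequences are indexed by $0,\dots,K$. We write $\chi_J$ for the indicator of a set $J$, restricted to these indices.

*Two families of sequences.* Let $\eta_0,\dots,\eta_{K+1}\in\{0,1\}$ and $\zeta\in\{-1,1\}$ be independent and uniformly distributed. There are $T=2^{K+3}$ outcomes. Put $y_k=4\eta_k(1-\eta_{k+1})$. Then $y_ky_{k+1}=0$, and each $y_k$ has mean $1$. The covariance matrix of $y$ is tridiagonal with entries $-1,3,-1$, so its norm is at most $5$.

The system has three rows for each outcome and each $l\in\{0,\dots,K\}$, so that $n=3T(K+1)$. To these three rows we attach the following pairs of sequences, where $\epsilon>0$ is fixed later and products are taken entrywise:

$$\begin{aligned}
u&=r^{-l}\chi_{[l,l+1]},&g&=r^l\chi_{\{l\}}+\epsilon\zeta\chi_{\{l+2\}};\\
u&=c^{-1}r^{-l}\chi_{[l,l+2]},&g&=c\,r^l\,y\,\chi_{[0,l-2]}+\epsilon\zeta\chi_{\{l,l+3\}};\\
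u&=-c^{-1}r^{-l}\chi_{[l+1,l+2]},\qquad&g&=c\,r^l\,y\,\chi_{[0,l-2]}+\epsilon\zeta\chi_{\{l+1,l+3\}}.
\end{aligned}$$

Write $(u^i,g^i)$ for the pair attached to row $i$, and set $u^i_{-1}=g^i_{K+1}=0$. For $0\le j,k\le K$ we have:

(a) $g^i_kg^i_{k+1}=0$.

(b) If $u^i_k\ne u^i_{k-1}$, then $g^i_k\ne0$.

(c) $T^{-1}\sum_iu^i_jg^i_k$ equals $1$ if $k\le j$, and $0$ otherwise.

Properties (a) and (b) are read from the supports. In (c) the terms containing $\zeta$ cancel. The rows of the first kind contribute the indicator of $j-1\le k\le j$. The other two kinds together contribute the indicator of $k\le j-2$.

Define two $n\times(K+1)$ matrices by

$$U_{ij}=T^{-1/2}r^ju^i_j,\qquad G_{ij}=T^{-1/2}r^{-j}(g^i_j-g^i_{j+1}).$$

By (c), $G^tU=I$.

*Norm estimates.* The three kinds of rows of $U$ act as truncated convolutions with two, three and two terms. Hence

$$\|U\|^2\le4+9/c^2+4/c^2\le17/c^2 .$$

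Given $x\in\mathbb R^{K+1}$, put $w_k=x_k-rx_{k-1}$, where entries with negative index are zero. Then $\|w\|\le2\|x\|$ and $(Gx)_i=T^{-1/2}\sum_kg^i_kr^{-k}w_k$.

Take first $\epsilon=0$. The rows of the first kind contribute $\|w\|^2$ to $\|Gx\|^2$. Each of the other two kinds contributes the sum over $l$ of the second moments of

$$c\sum_{k\le l-2}y_kr^{l-k}w_k .$$

This variable has mean $cr^2x_{l-2}$ and variance at most $5c^2\sum_{k\le l-2}r^{2(l-k)}w_k^2$. The sum of the second moments is therefore at most $\|x\|^2+5\|w\|^2\le21\|x\|^2$. So $\|G\|^2\le46$ when $\epsilon=0$, and we fix $\epsilon>0$ with $\|G\|\le7$.

*The matrix.* Let the columns of $Z$ be an orthonormal basis of $R(U)^\perp$, and put $A^t=[\,G,\ 7Z\,]$. Direct multiplication gives

$$A^{-1}=\big[\,U,\ \tfrac17(I-UG^t)Z\,\big].$$

From $G^tU=I$ we get $\|U\|\ge1/7$. Hence $\|A^{-1}\|^2\le\|U\|^2+(1/7+\|U\|)^2\le5\|U\|^2$. Since $\|A\|^2\le98$,

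$$\operatorname{cond}(AA^t)\le98\cdot5\cdot17/c^2<10^4/c^2 .$$

*The iteration.* Number the coordinates of $\mathbb R^n$ from $0$. Let $e_k$ have $j$th coordinate $r^j$ for $k\le j\le K$, and all other coordinates zero. Then $e_{k+1}$ is orthogonal to $v_0,\dots,v_k$. For the columns $a_i$ of $A$, the formulas for $A^t$ and $A^{-1}$ give

$$a_i^te_k=T^{-1/2}g^i_k,\qquad r^{-2k}v_k=T^{-1/2}\sum_iu^i_k\,a_i .$$

The block directions at $e_k$ thus span the same space as the $a_i$ with $g^i_k\ne0$. By (a), this space is orthogonal to $e_{k+1}$. By (b), it contains $v_0$ when $k=0$, and it contains $r^{-2k}v_k-r^{-2(k-1)}v_{k-1}$ when $k\ge1$. So (2.1) holds for all $k<N$ and all $p\ge1$. Finally, for $k\le N$,

$$\frac{\|e_k\|^2}{\|e_0\|^2}=r^{2k}\,\frac{1-r^{2(K+1-k)}}{1-r^{2(K+1)}}\ge\frac{r^{2k}}4 .\qquad\square$$

**Remark 3.** Here $AA^t=\sum_i\|a_i\|^2P_i$ is a positive combination of the block projectors. Given $\kappa>10^4$, take $r^2=1-10^4/\kappa$. The theorem then gives nonsingular systems satisfying (H$_\sigma$) with $\sigma=(\kappa-1)/(\kappa+1)$. For large $\kappa$ and small $\epsilon$, reducing the error on them by a factor $\epsilon$ takes order $\kappa\log(1/\epsilon)$ iterations.

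**Conclusion.** Let $\epsilon\to0$ and then $\kappa\to\infty$. Over compatible systems, the worst-case number of iterations is asymptotic to $\kappa\log(1/\epsilon)$ times a constant. That constant is $1/2$ for ALG1, $1/4$ for ALG2, $2/9$ with two stored hyperplanes, and $1/2-1/\pi$ when all are stored. For ALG1 and ALG2 it is the same on nonsingular systems. For $p\ge2$ we have determined only the order on nonsingular systems, and the best constant there remains open. The examples rely on exact orthogonality relations and do not describe typical behaviour.

## References

[1] R. BRAMLEY AND A. SAMEH, *Row projection methods for large nonsymmetric linear systems*, SIAM J. Sci. Statist. Comput., 13 (1992), pp. 168–193.

[2] R. BRIDSON AND C. GREIF, *A multipreconditioned conjugate gradient algorithm*, SIAM J. Matrix Anal. Appl., 27 (2006), pp. 1056–1068.

[3] H. CROWDER AND P. WOLFE, *Linear convergence of the conjugate gradient method*, IBM J. Res. Develop., 16 (1972), pp. 431–433.

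[4] U. M. GARCÍA-PALOMARES, *Parallel projected aggregation methods for solving the convex feasibility problem*, SIAM J. Optim., 3 (1993), pp. 882–900.

[5] P. R. HALMOS, *Normal dilations and extensions of operators*, Summa Brasil. Math., 2 (1950), pp. 125–134.

[6] A. S. HOUSEHOLDER AND F. L. BAUER, *On certain iterative methods for solving linear systems*, Numer. Math., 2 (1960), pp. 55–59.

[7] S. KARLIN AND W. J. STUDDEN, *Tchebycheff Systems: With Applications in Analysis and Statistics*, Interscience, New York, 1966.

[8] A. V. KNYAZEV AND I. LASHUK, *Steepest descent and conjugate gradient methods with variable preconditioning*, SIAM J. Matrix Anal. Appl., 29 (2007), pp. 1267–1280.

[9] D. A. LORENZ AND M. WINKLER, *Minimal error momentum Bregman-Kaczmarz*, arXiv:2307.15435, 2023.

[10] E. E. OVTCHINNIKOV, *Jacobi correction equation, line search, and conjugate gradients in Hermitian eigenvalue computation I: Computing an extreme eigenvalue*, SIAM J. Numer. Anal., 46 (2008), pp. 2567–2592.

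[11] M. J. D. POWELL, *Some convergence properties of the conjugate gradient method*, Math. Programming, 11 (1976), pp. 42–49.

[12] J. RIEGER, *Generalized Gearhart-Koshy acceleration for the Kaczmarz method*, arXiv:2201.10118, 2022.

[13] Y. SAAD, *Iterative Methods for Sparse Linear Systems*, second edition, SIAM, Philadelphia, 2003.

[14] H. SCOLNIK, N. ECHEBEST, M. T. GUARDARUCCI AND M. C. VACCHINO, *A class of optimized row projection methods for solving large non-symmetric linear systems*, Notas de Matemática 74, Universidad Nacional de La Plata, 2000.

[15] Z. SHEN AND X. LIANG, *Local convergence behavior of extended local optimal block preconditioned conjugate gradient method for computing eigenvalues of Hermitian matrices*, arXiv:2505.08218, 2025.

[16] Y. SUN, D. HAN AND J. XIE, *Connecting randomized iterative methods with Krylov subspaces*, arXiv:2505.20602, 2025.
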